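# Learning higher-order dynamical systems from a finite trajectory: the exact cost of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the length of the trajectory needed to learn a noisy dynamical system grows with its order $p$, when the prediction error is measured under the invariant measure. For a well specified linear model with $D=e^{pR}$ features, about $D$ independent transitions suffice. General guarantees for a single trajectory multiply this number by a mixing time, which can be exponential in $p$. We determine the exact exponent. For a bounded drift with Gaussian noise it is $\max\{\chi,R\}$ in every dimension, where $\chi$ is the Chernoff information of the noise. For finite-state systems with additive noise it is $\max\{\chi,R+E_r(R)\}$, where $E_r$ is the random coding exponent of the noise channel. Least squares attains these exponents, and no estimator improves on them. The proof bounds the cost of learning $D$ parameters by the sum of the $D$ longest relaxation times, and converts long relaxation times into error-correcting codes with feedback.

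## 1 Introduction

Autoregressive models and language models predict the next state from a window of $p$ previous states. A longer window allows richer models. It also allows the system to correct the noise acting on it, and so to stay for a long time in one region of its state space. Both effects increase the amount of data needed for learning.

Kachaiev, Villa and Rosasco (2026) study least squares prediction from one trajectory of an ergodic system, with the error averaged over the invariant measure. Their framework includes systems of order $p$ and finite-state systems, and their basic example is a bounded drift with Gaussian noise. They assume that the distance to stationarity after $t$ steps is at most $C\rho^t$, and their bounds contain the factor $C^2/(1-\rho)^2$. The dependence of these constants on $p$ is left implicit.

We fix the noise, make no further ergodicity assumption, and ask the following question.

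> How long must a trajectory be to learn a noisy system of order $p$ within a model with $D$ features?

The natural guess is $D$ times the mixing time. For general Markov chains this is correct, as shown by a chain that spends one mixing time in each of $D$ regions. For noisy systems of order $p$, the worst-case mixing time is $e^{p\chi+o(p)}$, with $\chi$ the Chernoff information of the noise. Writing $D=e^{pR}$, the guess gives the exponent $\chi+R$.

This exponent is too large for every $R>0$. A system that stays for a long time in each of $M$ regions must read from its window which region it is in, and rewrite that information through the noise. It therefore implements a code with $M$ messages and block length $p$. Codes with many messages are less reliable than codes with two, so a system cannot have many regions that all take the worst-case time to leave. We show that this tradeoff determines the sample complexity exactly at the exponential scale.

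### 1.1 Related work

**Learning from Markov trajectories.** Kachaiev, Villa and Rosasco (2026) supply the setting of this paper, and we follow them in using the martingale decomposition of Gordin (1969). Kachaiev, Brogat-Motte, Villa and Rosasco (2026) obtain rates under convergence assumptions adapted to a kernel. Blocking (Yu, 1994) reduces a trajectory to nearly independent samples at the cost of one factor of the mixing time. Nagaraj et al. (2020) show that such a loss is unavoidable for general chains, and Ziemann and Tu (2022) confine the effect of mixing to a burn-in period. Our question concerns the length of that period when the model and the mixing time grow together.

**Finite-state and higher-order chains.** The cost of estimating every row of a transition matrix is governed by the rarest state (Wolfer and Kontorovich, 2019). For moderately biased binary sources with transition probabilities in $[\epsilon,1-\epsilon]$, Skorski (2026) finds the exponent $\log(1/\epsilon)$, set by the rarest window. Han, Jana and Wu (2023) predict the next state of the observed trajectory, which requires no mixing because unvisited regions do not count. Zekri et al. (2024) and Kavian, Zaidi and Sefidgaran (2026) study next-token prediction in terms of mixing quantities. To our knowledge, the exponent under the invariant measure was not known, even for unrestricted binary systems.

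**Relaxation times.** Chatterjee (2025) defines the relaxation time of a nonreversible chain through a singular value of its generator. We use the whole sequence of singular values. We control it with the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan (2014), and pass to general state spaces by finite partitions as in Miclo (2015).

**Coding with feedback.** The coding estimates we need are versions of classical ones. They are random coding (Gallager, 1968; Csiszár and Körner, 2011), sphere packing with feedback (Dobrushin, 1962; Berlekamp, 1964), adaptive binary testing (Hayashi, 2009), and the straight-line bound (Shannon, Gallager and Berlekamp, 1967). We prove the forms we use. The idea that a majority over a long window can preserve one bit appears in Bramson and Kalikow (1993).

### 1.2 Summary of contributions and plan of the paper

- **Exact sample complexity exponents.** We prove matching upper and lower bounds for every model size, for finite-state systems and for bounded drifts with Gaussian noise.
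- **A guarantee involving many relaxation times.** We replace the product of the dimension and the mixing time by the sum of the $D$ longest relaxation times.
- **A higher-order Dobrushin bound.** For any Markov kernel with Dobrushin coefficient below one, we bound the $2M$-th relaxation time through the error with which one step can store $M$ messages.
- **A critical noise level.** For unrestricted finite-state systems, one trajectory has the same exponent as independent data exactly when $\chi$ is at most the logarithm of the number of states.

Section 2 introduces the systems and the exponents. Section 3 states the learning guarantees, and Section 4 applies them to unrestricted finite-state systems. Section 5 concludes. The proofs are in the appendices.

## 2 Noisy higher-order systems and Markov processes

Logarithms are natural. The letter $c$ denotes constants that depend only on the noise model and may change from line to line.

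### 2.1 Systems with additive noise

We consider systems of the form
$$
X_{t+p}=f(X_t,\dots,X_{t+p-1},\eta_t)+\xi_t,\qquad t\ge0. \tag{1}
$$
The sequences $(\eta_t)$ and $(\xi_t)$ are i.i.d., and are independent of each other and of the initial window. The noise $\xi_t$ has a fixed law $\nu$ on the state space $\mathcal X$. The measurable map $f$ and the law of $\eta_t$ are arbitrary, except that $f$ takes values in a fixed set $\mathcal U$. We write $\nu_u$ for the law of $u+\xi_t$. We treat two noise models.

**Example 2.1 (Finite states).** Let $\mathcal X=\mathcal U=\mathbb Z_N$, and let $\nu$ have full support and differ from the uniform law $U$. For $0<\epsilon<1/N$, the choice $\nu=(1-N\epsilon)\delta_0+N\epsilon U$ gives exactly the chains of order $p$ whose transition probabilities are all at least $\epsilon$. We call $\epsilon$ a *noise floor*.

**Example 2.2 (Bounded drift with Gaussian noise).** Let $\mathcal X=\mathbb R^d$, $\nu=\mathcal N(0,I_d)$ and $\mathcal U=\{u:\|u\|\le a\}$, with $a>0$.

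### 2.2 Storage errors and ergodicity

The windows $\bar X_t=(X_t,\dots,X_{t+p-1})$ form a Markov chain, whose kernel we denote by $Q$. The kernel $K=Q^p$ maps a window to the next disjoint window.

**Definition 2.3 (Storage error).** For $M\ge2$, let
$$
e_M=\inf\ \max_{1\le i\le M}K(x_i,A_i^c),
$$
where the infimum is over windows $x_1,\dots,x_M$ and disjoint measurable sets $A_1,\dots,A_M$.

Clearly $e_2\le e_M\le1$. For all $x,x'$ and $A$,
$$
K(x,A)-K(x',A)=1-K(x,A^c)-K(x',A)\le1-e_2 .
$$
Thus the Dobrushin coefficient of $K$ is at most $1-e_2$. Proposition 3.5 shows that $e_2>0$. Hence $K$ has a unique invariant measure $\pi$, and
$$
\sup_x\|K^n(x,\cdot)-\pi\|_{\rm TV}\le(1-e_2)^n. \tag{2}
$$
Since $\pi Q$ is also invariant for $K$, the measure $\pi$ is the unique invariant measure of $Q$.

### 2.3 Error exponents

The largest Chernoff information between two shifts of the noise is
$$
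\chi=\max_{u,u'\in\mathcal U}\ \max_{0\le s\le1}\ -\log\int (d\nu_u)^s(d\nu_{u'})^{1-s}.
$$
In Example 2.2, $\chi=a^2/2$. In Example 2.1, the random coding exponent is
$$
E_r(R)=\min_{\omega}\Big\{\mathrm{KL}(\omega\|\nu)+\big[\mathrm{KL}(\omega\|U)-R\big]_+\Big\}, \tag{3}
$$
where $\omega$ ranges over laws on $\mathbb Z_N$. It is positive exactly when $R$ is below the capacity $\mathrm{KL}(\nu\|U)$. Define
$$
\Lambda(R)=\begin{cases}\max\{\chi,\ R+E_r(R)\}&\text{in Example 2.1},\\ \max\{\chi,\ R\}&\text{in Example 2.2}.\end{cases}
$$
The functions $R+E_r(R)$ and $\Lambda(R)$ are nondecreasing and $1$-Lipschitz. Moreover $\Lambda(0)=\chi$, since
$$
E_r(0)=-\log\Big(\frac1N\sum_u\sum_x\sqrt{\nu(x)\nu_u(x)}\Big)<\chi. \tag{4}
$$
The inequality holds because every inner sum is at least $e^{-\chi}$, and the one with $u=0$ equals one.

## 3 Learning higher-order systems

### 3.1 Setting

Let $\psi:\mathcal X\to\mathbb R^q$ be the one-hot encoding in Example 2.1 and the identity in Example 2.2. The target is the optimal prediction function
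$$
g_\star(\bar x)=\mathbb E\big[\psi(X_{t+p})\mid\bar X_t=\bar x\big].
$$
It satisfies $\|g_\star(\bar x)\|\le b$, with $b=1$ and $b=a$ respectively. We observe $T$ transitions, that is $X_0,\dots,X_{T+p-1}$, and measure the error by
$$
\mathcal E(\widehat g,g_\star)=\int\|\widehat g-g_\star\|^2\,d\pi .
$$

The learner is given a bounded measurable feature map $\Phi:\mathcal X^p\to\mathbb R^D$. A system is *well specified* if $g_\star=W_\star^\top\Phi$ for some $W_\star\in\mathbb R^{D\times q}$.

**Sample complexity.** Let $T_\star(p,D,\varepsilon)$ be the smallest $T$ with the following property. For every $\Phi$, some estimator has expected error at most $\varepsilon$ on all well specified systems (1), from all initial distributions.

### 3.2 Least squares estimator

Let $\mathcal G$ be the set of functions $g=W^\top\Phi$ with $\sup_{\bar x}\|g(\bar x)\|\le b$. It is a compact convex set. We take any measurable choice of
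$$
\widehat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \sum_{t=0}^{T-1}\|\psi(X_{t+p})-g(\bar X_t)\|^2. \tag{5}
$$
The constraint takes the place of a ridge penalty, and no bound on $W_\star$ is needed.

### 3.3 Learning guarantees

**Theorem 3.1 (The cost of memory).** *Consider either Example 2.1 or Example 2.2.*

*(i) Let $p,D\ge2$ and $T\ge1$. For every feature map, well specified system and initial distribution, the estimator (5) satisfies*
$$
\mathbb E\,\mathcal E(\widehat g,g_\star)\le\frac{\log^5(DT)}{T}\,\exp\Big\{p\,\Lambda\Big(\frac{\log D}{p}\Big)+c\sqrt p\Big\}.
$$

*(ii) Let $D_p\ge4$ and $p^{-1}\log D_p\to R<\infty$, with $R\le\log N$ in Example 2.1. For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for all large $p$. For some feature map of dimension $D_p$, every estimator using $T\le e^{p(\Lambda(R)-\delta)}$ transitions has expected error at least $\varepsilon$ on some well specified system started at stationarity.*

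*Consequently, if $D_p$ is as in (ii), $\varepsilon_p\to0$ and $\log(1/\varepsilon_p)=o(p)$, then*
$$
\lim_{p\to\infty}\frac1p\log T_\star(p,D_p,\varepsilon_p)=\Lambda(R).
$$

Part (i) follows from the results in Section 3.4. Part (ii) is proved in Appendix D, and holds even if $\pi$ is revealed to the learner.

**Comparison with independent data.** Independent transitions drawn from $\pi$ have exponent $R$ (for the upper bound, see Györfi et al., 2002, Chapter 11). With Gaussian noise, one trajectory needs $(D+e^{pa^2/2})\,e^{o(p)}$ steps, so the two costs add. With finite states, one trajectory has exponent $R$ exactly when $R$ is at least both $\chi$ and the capacity.

**Three regimes.** By (4), $\Lambda(R)=\chi$ on an initial interval, where enlarging the model costs nothing at the exponential scale. If the capacity is at most $\chi$, then $\Lambda(R)=\max\{\chi,R\}$. Otherwise there is an intermediate range in which $R+E_r(R)$ exceeds both $\chi$ and $R$. For example, take $N=10^4$ symbols, each replaced by a uniform one with probability $1/2$. Then $\chi\approx0.67$ and the capacity is about $3.91$, so all three regimes occur. In every case $\Lambda(R)<\chi+R$ for $R>0$.

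**Remark 3.2 (Ergodicity constants).** Consider the constants in the assumption $\sup_x\|Q^t(x,\cdot)-\pi\|_{\rm TV}\le C\rho^t$. By (2) we may take $C=2$ and $\rho=(1-e_2/2)^{1/p}$. Proposition 3.5 then gives $C/(1-\rho)\le e^{p\chi+c\sqrt p}$. Appendix D.3 shows that the exponent $\chi$ is optimal. In the Gaussian case the bound does not depend on $d$. For $p=1$, this removes the factor $e^{a\sqrt d}$ from the estimate in Section 2 of Kachaiev, Villa and Rosasco (2026).

### 3.4 Relaxation times and storage errors

Let $G$ be the Poisson operator on $L^2(\pi)$,
$$
Gh=\sum_{n\ge0}(K^nh-\pi h),\qquad\text{so that}\qquad (I-K)Gh=h-\pi h .
$$
We call its singular values the *relaxation times*:
$$
\tau_j=\sup_{\dim F=j}\ \inf_{h\in F,\ \|h\|_\pi=1}\|Gh\|_\pi ,
$$
with $\tau_j=0$ when $j>\dim L^2(\pi)$. Set $\Theta_D=\tau_1+\dots+\tau_D$.

**Proposition 3.3 (Least squares).** *For $D\ge2$, every well specified system and every initial distribution,*
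$$
\mathbb E\,\mathcal E(\widehat g,g_\star)\le c\,\frac{p\log^3(DT)}{T}\Big(D+\Theta_D+\frac1{e_2}\Big).
$$

**Proposition 3.4 (Higher-order Dobrushin bound).** *Let $K$ be any Markov kernel with $e_2>0$. Then, with a universal constant $c$,*
$$
\tau_1\le\frac4{e_2},\qquad \tau_{2M}\le\frac{c\log M}{e_M}\quad(M\ge2).
$$

**Proposition 3.5 (Limits of storage).** *For every system (1), $p\ge2$ and $M\ge2$,*
$$
\frac M{e_M}\le\exp\Big\{p\,\Lambda\Big(\frac{\log M}p\Big)+c\sqrt p\Big\}.
$$
*In Example 2.2, for all $p,d\ge1$, we have $M/e_M\le\max\{4M,\ 8e^{pa^2/2+2a\sqrt p}\}$.*

These results are proved in Appendices A, B and C, respectively.

*Proof of Theorem 3.1(i).* Let $\Gamma=\max_{2\le M\le D}M/e_M$, so that $D\le\Gamma$ and $1/e_2\le\Gamma$. Apply the first bound of Proposition 3.4 for $j\le3$, and the second with $M=\lfloor j/2\rfloor$ for $4\le j\le D$. This gives $\tau_j\le c\,\Gamma\log(D)/j$, and hence $\Theta_D\le c\,\Gamma\log^2D$. Insert this in Proposition 3.3, and bound $\Gamma$ by Proposition 3.5 and the monotonicity of $\Lambda$. ∎

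## 4 Learning unrestricted finite-state systems

Let $\Phi$ be the one-hot encoding of the whole window, so that $D=N^p$. Every system in Example 2.1 is then well specified, and (5) returns the empirical transition probabilities on the visited windows. An estimator that works for this feature map works for every other one. Since $E_r(\log N)=0$, we obtain the following.

**Corollary 4.1.** *Let $\varepsilon_p\to0$ with $\log(1/\varepsilon_p)=o(p)$. The number of transitions necessary and sufficient to learn every chain of order $p$ on $N$ symbols with noise floor $\epsilon$, to expected error $\varepsilon_p$, is*
$$
\max\bigg\{N,\ \frac1{2\sqrt{\epsilon\,(1-(N-1)\epsilon)}+(N-2)\epsilon}\bigg\}^{p+o(p)} .
$$

The second entry is $e^\chi$, because $s=1/2$ is optimal by symmetry.

For binary chains the critical noise floor is
$$
\epsilon_c=\frac{2-\sqrt3}4\approx0.067 .
$$
For $\epsilon\ge\epsilon_c$, one trajectory has the same exponent as independent transitions, although the mixing time can be exponential in $p$. For $\epsilon<\epsilon_c$, a trajectory must be exponentially longer.

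The table compares the exponents for this problem. The first two rows are evaluated with the optimal ergodicity constants from Remark 3.2.

| Guarantee | Exponent |
|---|---|
| Kachaiev, Villa and Rosasco (2026), with the best ridge parameter | $2\chi+2\log N$ |
| Blocking | $\chi+\log N$ |
| Theorem 3.1, upper and lower bound | $\max\{\chi,\log N\}$ |

Under a margin condition, the comparison inequality in Section 6 of Kachaiev, Villa and Rosasco (2026) transfers our upper bound to the prediction of the most likely next state.

## 5 Conclusions

We determined how the sample complexity of learning a noisy system grows with its order. The exponent is set by the tradeoff between the number of messages a window can hold and the time for which it can hold them. The coding reliability function at low rates is not needed, because that range is dominated by systems that store a single bit.

Some questions remain open. Our results are sharp at the exponential scale and as the accuracy tends to zero, and we do not identify the exponent at a fixed accuracy. The lower bounds use the internal randomness $\eta_t$, so for deterministic maps $f$ only the upper bound is established here. Finally, Propositions 3.3 and 3.4 do not rely on the additive form of the noise, which suggests an extension to general noise channels.

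## Appendix A. Learning guarantees for least squares: proofs

The operator $G$ is bounded by Proposition 3.4, whose proof does not use this appendix.

### A.1 Poisson equation and variance

**Lemma A.1.** *Let $(f_i)$ be a finite family in $L^2(\pi)$ such that $B=\sum_if_i\otimes f_i$ satisfies $\|B\|\le L$ and $\operatorname{Tr}B\le LD$. Let $(Y_t)$ be a stationary chain with kernel $K$. If $n\ge\Theta_D$, then*
$$
\sum_i\mathbb E\Big(\frac1n\sum_{t<n}f_i(Y_t)-\pi f_i\Big)^2\le\frac{12L\Theta_D}n .
$$

*Proof.* With $g=Gf_i$,
$$
\sum_{t<n}\big(f_i(Y_t)-\pi f_i\big)=\sum_{t<n}\big(g(Y_{t+1})-Kg(Y_t)\big)+g(Y_0)-g(Y_n).
$$
The summands on the right are martingale differences with variance
$$
\|g\|_\pi^2-\|Kg\|_\pi^2\le2\langle g,g-Kg\rangle_\pi=2\langle Gf_i,f_i\rangle_\pi .
$$
The left side therefore has second moment at most $4n\langle Gf_i,f_i\rangle_\pi+8\|Gf_i\|_\pi^2$. Summing over $i$ gives $4n\operatorname{Tr}(GB)+8\operatorname{Tr}(G^*GB)$.

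Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B$. Each is at most $L$, and their sum is at most $LD$. Von Neumann's trace inequality, applied to the restriction of $G$ to the range of $B$, gives
$$
\operatorname{Tr}(GB)\le\sum_j\tau_j\beta_j\le L\Theta_D,\qquad \operatorname{Tr}(G^*GB)\le\sum_j\tau_j^2\beta_j\le L\Theta_D^2 .
$$
Divide by $n^2$ and use $n\ge\Theta_D$. ∎

### A.2 Comparison of empirical and invariant norms

Each block of data below halves the expected number of directions not yet controlled. The use of fresh blocks on a shrinking remainder resembles the golfing scheme of Gross (2011).

**Lemma A.2.** *Let $\mathcal V$ be a space of bounded measurable functions of dimension at most $D$. Take $k$ independent stationary paths of $K$, each of length $n\ge\Theta_D$, and let $\langle\cdot,\cdot\rangle_r$ be the empirical inner product on path $r$. With probability at least $1-D2^{-k}$, all $h\in\mathcal V$ satisfy*
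$$
\|h\|_\pi^2\le12\sum_{r=1}^k\|h\|_r^2+\frac{864\,k^2\,\Theta_D}n\,\|h\|_\infty^2. \tag{6}
$$

*Proof.* Almost surely, all $\pi$-null functions in $\mathcal V$ vanish on the paths. We may thus regard $\mathcal V$ as a subspace of $L^2(\pi)$, with orthonormal basis $(v_j)$. Put $\alpha=144k\Theta_D/n$. We construct subspaces $\mathcal V=\mathcal S_0\supseteq\dots\supseteq\mathcal S_k$, where $\mathcal S_r$ depends on the first $r$ paths.

Condition on the first $r-1$ paths, and let $u_1,\dots,u_m$ be an orthonormal basis of $\mathcal S_{r-1}$. By Markov's inequality, the set $A=\{\sum_iu_i^2\le m/\alpha\}$ satisfies $\pi(A^c)\le\alpha$. Define $\Delta:\mathcal S_{r-1}\to\mathcal V$ by
$$
\langle\Delta u,v\rangle_\pi=\langle\mathbf 1_Au,v\rangle_r-\langle\mathbf 1_Au,v\rangle_\pi .
$$
Let $f_{ij}=\mathbf 1_Au_iv_j$. For $\varphi\in L^2(\pi)$, Bessel's inequality gives
$$
\sum_{i,j}\langle\varphi,f_{ij}\rangle_\pi^2\le\sum_i\|\varphi\mathbf 1_Au_i\|_\pi^2\le\frac m\alpha\|\varphi\|_\pi^2 .
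$$
Also $\sum_{i,j}\|f_{ij}\|_\pi^2\le Dm/\alpha$. Lemma A.1 with $L=m/\alpha$ yields $\mathbb E\|\Delta\|_{\rm HS}^2\le m/(12k)$.

Let $\mathcal S_r$ be spanned by the eigenvectors of $\Delta^*\Delta$ with eigenvalue above $1/(6k)$. Its expected dimension is at most $m/2$. Iterating, $\mathcal S_k=\{0\}$ with probability at least $1-D2^{-k}$.

A unit vector $u\in\mathcal S_{r-1}\ominus\mathcal S_r$ satisfies $\|\Delta u\|_\pi^2\le1/(6k)$, and therefore $\|\mathbf 1_Au\|_r^2\le2$. For $h\in\mathcal V$,
$$
\begin{aligned}
\langle u,h\rangle_\pi&=\langle\mathbf 1_Au,h\rangle_r-\langle\Delta u,h\rangle_\pi+\langle u,\mathbf 1_{A^c}h\rangle_\pi\\
&\le\sqrt2\,\|h\|_r+\frac{\|h\|_\pi}{\sqrt{6k}}+\sqrt\alpha\,\|h\|_\infty .
\end{aligned}
$$
The projection of $h$ on $\mathcal S_{r-1}\ominus\mathcal S_r$ thus has squared norm at most
$$
6\|h\|_r^2+\frac{\|h\|_\pi^2}{2k}+3\alpha\|h\|_\infty^2 .
$$
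If $\mathcal S_k=\{0\}$, these squared norms sum to $\|h\|_\pi^2$. Rearranging gives (6). ∎

### A.3 Error along the trajectory

The next bound uses the offset argument of Liang, Rakhlin and Sridharan (2015).

**Lemma A.3.** $\ \mathbb E\sum_{t<T}\|(\widehat g-g_\star)(\bar X_t)\|^2\le cD\log(3T)$.

*Proof.* Let $\zeta_t=\psi(X_{t+p})-g_\star(\bar X_t)$. By Hoeffding's lemma, conditionally on the past,
$$
\mathbb E\,e^{\langle u,\zeta_t\rangle}\le e^{\sigma^2\|u\|^2/2},
$$
with $\sigma^2=1$ in Example 2.1 and $\sigma^2=1+a^2$ in Example 2.2. For $h\in\mathcal G-g_\star$, put
$$
Z(h)=\sum_{t<T}\Big(4\langle\zeta_t,h(\bar X_t)\rangle-\|h(\bar X_t)\|^2\Big).
$$
Since $g_\star\in\mathcal G$, the optimality of $\widehat g$ shows that the sum in the lemma is at most $Z(\widehat g-g_\star)$. For fixed $h$, successive conditioning gives $\mathbb E\,e^{Z(h)/(8\sigma^2)}\le1$.

In the supremum norm, $\mathcal G$ is a ball of radius $b$ in a space of dimension at most $Dq$. It has a $(b/T)$-net of size at most $(3T)^{Dq}$. The expected maximum of $Z$ over the corresponding net of $\mathcal G-g_\star$ is at most $8\sigma^2Dq\log(3T)$. Passing to the nearest net point changes $Z$ by at most $(b/T)\sum_t(4\|\zeta_t\|+4b)$, whose expectation is at most $c$. ∎

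### A.4 Proof of Proposition 3.3

Let $k=\lceil2\log_2(DT)\rceil$ and $n=\lfloor T/(2kp)\rfloor$. If $n<\max\{\Theta_D,k/e_2\}$, then $T\le ck^2p(\Theta_D+1/e_2)$, and the claim follows from $\mathcal E\le4b^2$.

Otherwise $1/n\le4kp/T$. Consider the chain $Y_s=\bar X_{ps}$ and the $k$ blocks $(2r-1)n\le s<2rn$, for $r=1,\dots,k$. Each block is preceded by a gap of $n$ steps. By (2), the joint law of the blocks is within total variation distance $k(1-e_2)^n\le ke^{-k}$ of that of $k$ independent stationary paths.

Hence (6) holds on the span of the features, except with probability $D2^{-k}+ke^{-k}\le2/T$. Apply it to each coordinate $h$ of $\widehat g-g_\star$, using $\|h\|_\infty\le2b$ and $\sum_r\|h\|_r^2\le n^{-1}\sum_{t<T}h(\bar X_t)^2$. Lemma A.3 gives
$$
\mathbb E\,\mathcal E(\widehat g,g_\star)\le\frac{cD\log(3T)+ck^2\Theta_D}n+\frac{8b^2}T ,
$$
which implies the claim. ∎

## Appendix B. Relaxation times: proof of Proposition 3.4

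We use the following form of the higher-order Cheeger inequality.

**Theorem B.1 (Lee, Oveis Gharan and Trevisan, 2014).** *Consider a finite connected graph with edge weights $w_{xy}$ and degrees $w_x=\sum_yw_{xy}$. Let $M\ge2$, and suppose that*
$$
\sum_{\{x,y\}}w_{xy}\big(h(x)-h(y)\big)^2\le\lambda\sum_xw_xh(x)^2
$$
*on a space of functions of dimension $2M$. Then there are $M$ disjoint nonempty vertex sets, each with boundary weight at most $c_1\sqrt{\lambda\log M}$ times its total degree. The constant $c_1$ is universal.*

**The first relaxation time.** The map $h\mapsto K^nh-\pi h$ has norm at most $2$ on $L^1(\pi)$. By (2), it has norm at most $2(1-e_2)^n$ on $L^\infty(\pi)$. Interpolation bounds its norm on $L^2(\pi)$ by $2(1-e_2)^{n/2}$. Summing over $n$ gives $\tau_1\le4/e_2$.

**From slow functions to slow sets.** Suppose $\tau_{2M}>s>0$. Then $\|Gh\|_\pi>s\|h\|_\pi$ for all nonzero $h$ in some space of dimension $2M$. The image $F$ of this space under $G$ has dimension $2M$, and $\|(I-K)h\|_\pi<\|h\|_\pi/s$ on $F\setminus\{0\}$.

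Put $t=s/(49c_1^2\log M)$ and
$$
H=\big(I+t(I-K)\big)^{-1}=\frac1{1+t}\sum_{n\ge0}\Big(\frac t{1+t}\Big)^nK^n .
$$
This is a Markov kernel that preserves $\pi$, and $I-H=tH(I-K)$. Let $Y\sim\pi$ and $Y'\sim H(Y,\cdot)$. For nonzero $h\in F$,
$$
\mathbb E\big(h(Y)-h(Y')\big)^2=2\langle h,(I-H)h\rangle_\pi<\frac ts\,\mathbb E\big(h(Y)^2+h(Y')^2\big). \tag{7}
$$
Approximate a basis of $F$ by simple functions. By compactness of the unit sphere, (7) persists on a space of dimension $2M$ whose functions are constant on the cells of a finite partition. We discard null cells.

Form a bipartite graph on two copies of the cells, with edge weights given by the law of $(Y,Y')$. All these weights are positive by (2). Theorem B.1, with $\lambda=t/s$, gives disjoint vertex sets whose boundary weight is at most $1/7$ of their total degree. Write $A_i'$ and $A_i$ for the unions of the left and right cells of the $i$-th set.

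Let $o_i=\mathbb P(Y\in A_i',\,Y'\in A_i)$, and let $\partial_i$ be the boundary weight. The total degree is $2o_i+\partial_i>0$. It follows that $o_i>0$ and $\partial_i\le o_i/3$, so $\pi(A_i')\le4o_i/3$. The functions $h_i=H\mathbf 1_{A_i}$ therefore satisfy
$$
\sup h_i\ge\frac{o_i}{\pi(A_i')}\ge\frac34 .
$$

**From slow sets to a code.** Since $\sum_ih_i\le1$, the sets $B_i=\{h_i>1/2\}$ are disjoint. The resolvent identity gives, at every point,
$$
h_i-Kh_i=\frac{\mathbf 1_{A_i}-h_i}t\le\frac1t .
$$
Choose $x_i$ with $h_i(x_i)\ge\sup h_i-1/t$. Then
$$
\frac14K(x_i,B_i^c)\le\int\big(\sup h_i-h_i(y)\big)\,K(x_i,dy)\le\frac2t .
$$
Thus $e_M\le8/t$, which means $s\le392c_1^2\log(M)/e_M$. Let $s\uparrow\tau_{2M}$. ∎

## Appendix C. Storage errors: proof of Proposition 3.5

Fix windows $x_1,\dots,x_M$ and disjoint sets $A_1,\dots,A_M$. Conditionally on the variables $\eta_t$, the $p$ states following $x_i$ have the form
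$$
Y_t=u_t(Y_1,\dots,Y_{t-1})+\xi_t,
$$
with deterministic maps $u_t$ taking values in $\mathcal U$. Call such a sequence of maps a *strategy*. For each $i$, some value of the $\eta_t$ gives a strategy whose law $\mathsf P_i$ satisfies $\mathsf P_i(A_i^c)\le K(x_i,A_i^c)$. It suffices to bound $\mathsf e=\max_i\mathsf P_i(A_i^c)$ from below.

### C.1 Gaussian noise

Some set $A_i$ has $\nu^{\otimes p}(A_i)\le1/M$. Fix this $i$. For $s\in[0,1]$, let $\mathsf Q_s$ be the law of its strategy with $u_t$ replaced by $su_t$. Thus $\mathsf Q_0=\nu^{\otimes p}$ and $\mathsf Q_1=\mathsf P_i$. With $Z=\sum_t\langle u_t,Y_t-su_t\rangle$,
$$
\log\frac{d\mathsf Q_s}{d\mathsf Q_{s'}}=\frac{(s-s')^2}2\sum_t\|u_t\|^2+(s-s')Z .
$$
Under $\mathsf Q_s$, the variable $Z$ is centered with variance at most $pa^2$. The event $|Z|\le2a\sqrt p$ therefore has probability at least $3/4$. Splitting this event between $A_i$ and $A_i^c$ gives
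$$
\frac34\le\frac{\ell(s)}M+\mathsf e\,\ell(1-s),\qquad \ell(s)=\exp\big(s^2p\chi+2sa\sqrt p\big).
$$
If $M/2>\ell(1)$, the choice $s=1$ gives $\mathsf e\ge1/4$. Otherwise choose $s$ with $\ell(s)=M/2$. Then
$$
M/\mathsf e\le8\,\ell(s)\,\ell(1-s)\le8\,\ell(1). \qquad∎
$$

### C.2 Finite states

**Two messages.** For any two strategies of length $n$, with laws $\mathsf P$ and $\mathsf P'$,
$$
\sum_y\min\{\mathsf P(y),\mathsf P'(y)\}\ge\tfrac12e^{-n\chi-c\sqrt n}. \tag{8}
$$
To see this, fix a history, and let $\nu_u$ and $\nu_{u'}$ be the two laws of the next symbol. Let $\omega\propto\nu_u^s\nu_{u'}^{1-s}$, where $s$ attains their Chernoff information. The first-order condition in $s$ shows that $\mathrm{KL}(\omega\|\nu_u)$ and $\mathrm{KL}(\omega\|\nu_{u'})$ both equal that information, so both are at most $\chi$.

Let $\mathsf Q$ draw each symbol from the corresponding $\omega$. Under $\mathsf Q$, each of $\log(\mathsf Q/\mathsf P)$ and $\log(\mathsf Q/\mathsf P')$ is at most $n\chi$ plus a martingale with bounded increments. By Chebyshev's inequality, both are at most $n\chi+c\sqrt n$ with probability at least $1/2$. Summing over this event proves (8). In particular,
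$$
\mathsf e\ge\tfrac14e^{-p\chi-c\sqrt p}. \tag{9}
$$

**Many messages.** Let $0\le j\le p$, and let $\mathcal T\subset\mathbb Z_N^j$ be a type class, that is, the set of strings with a given empirical law. Suppose that $M|\mathcal T|\ge2N^j$.

Each strategy maps noise strings of length $j$ bijectively to output strings of length $j$. There are thus $M|\mathcal T|$ pairs $(i,y)$ such that strategy $i$ produces the prefix $y$ from noise in $\mathcal T$. For each pair, $\mathsf P_i(y)=\nu^{\otimes j}(\mathcal T)/|\mathcal T|$.

For each $y$, match the corresponding messages two by two, leaving at most one unmatched. This gives at least $(M|\mathcal T|-N^j)/2\ge M|\mathcal T|/4$ matches in total. If $i$ and $i'$ are matched at $y$, then $A_i\cap A_{i'}=\emptyset$ and (8) imply
$$
\mathsf P_i(A_i^c\mid y)+\mathsf P_{i'}(A_{i'}^c\mid y)\ge\tfrac12e^{-(p-j)\chi-c\sqrt p}.
$$
Weighting by the prefix probability, summing over the matches and dividing by $M$ gives
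$$
\mathsf e\ge\tfrac18\,\nu^{\otimes j}(\mathcal T)\,e^{-(p-j)\chi-c\sqrt p}. \tag{10}
$$

**Choice of the type.** The class of a type $\omega'$ of length $j$ has $\mu^{\otimes j}$-probability at least $(j+1)^{-N}e^{-j\mathrm{KL}(\omega'\|\mu)}$ (Csiszár and Körner, 2011, Chapter 2). Rounding a law to a type changes each coordinate by at most $1/j$. For $\mu\in\{\nu,U\}$, it therefore changes $j\,\mathrm{KL}(\cdot\|\mu)$ by at most $c\log(j+1)$. Hence there is a constant $c_2$ such that, for every law $\omega$ and every $j\le p$, some type class satisfies
$$
\mu^{\otimes j}(\mathcal T)\ge p^{-c_2}e^{-j\mathrm{KL}(\omega\|\mu)}\qquad\text{for both }\mu\in\{\nu,U\}. \tag{11}
$$

Define $r$ by $M=2p^{c_2}e^{pr}$. If $r\le0$, the proposition follows from (9). Otherwise, let $\omega$ attain $E_r(r)$ in (3), and put $I=\mathrm{KL}(\omega\|U)$. Then
$$
\mathrm{KL}(\omega\|\nu)+\max\{r,I\}=r+E_r(r)\le\Lambda(r).
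$$
Take $j=p$ if $I\le r$, and $j=\lfloor pr/I\rfloor$ otherwise. In both cases
$$
jI\le pr\le j\max\{r,I\}+\log N .
$$
The first inequality and (11) with $\mu=U$ give $M|\mathcal T|\ge2N^j$. The second, together with (10) and (11), gives
$$
\log\frac M{\mathsf e}\le j\Big(\max\{r,I\}+\mathrm{KL}(\omega\|\nu)\Big)+(p-j)\chi+c\sqrt p\le p\Lambda(r)+c\sqrt p .
$$
Finally, $r\le p^{-1}\log M$ and $\Lambda$ is nondecreasing. ∎

## Appendix D. Lower bounds: proofs

### D.1 Systems with a common invariant measure

Let $u_0,u_1$ attain $\chi$. Set $\mathcal U_0=\mathbb Z_N$ in Example 2.1 and $\mathcal U_0=\{u_0,u_1\}$ in Example 2.2. For $\gamma\in(0,1)$ and $u\in\mathcal U_0$, define
$$
\bar\nu=\frac1{|\mathcal U_0|}\sum_{u'\in\mathcal U_0}\nu_{u'},\qquad \nu_u^\gamma=(1-\gamma)\nu_u+\gamma\bar\nu,\qquad v=\frac{\gamma}{|\mathcal U_0|}(\nu_{u_1}-\nu_{u_0}).
$$
The vector $m=\int\psi\,dv$ is nonzero.

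Let $V$ be $\bar\nu$ or one of the laws $\nu_u^\gamma$. For $|s|\le1$, the measure $V+sv$ is a mixture of the $\nu_u$, and so is a permitted law for the next state in (1). Let $B$ be $\{0\}$ in Example 2.1 and a half-space in Example 2.2, and put $\phi_V=\mathbf 1_B-V(B)$. Then
$$
|\phi_V|\le1,\qquad\int\phi_V\,dV=0,\qquad\int\phi_V^2\,dV\ge c_0>0,
$$
where $c_0$ does not depend on $p$.

A *codebook* consists of a set $\mathcal J$ of $M$ labels, a permutation $S$ of $\mathcal J$, and a map $u:\mathcal J\to\mathcal U_0$. Write $V_j=\nu^\gamma_{u(j)}$ and $\phi_j=\phi_{V_j}$, and set
$$
\pi_j=V_j\otimes V_{Sj}\otimes\dots\otimes V_{S^{p-1}j},\qquad \pi=\frac1M\sum_j\pi_j,\qquad w_j=\frac1M\frac{d\pi_j}{d\pi}.
$$
Thus $w_j(\bar x)$ is the posterior probability of label $j$ given the window $\bar x=(x_0,\dots,x_{p-1})$. A draw from the posterior differs from the true label with probability
$$
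\kappa=\sum_j\int w_j(1-w_j)\,d\pi .
$$
For $\theta\in\{\pm1\}^{\mathcal J}$, consider the system whose next state has law
$$
P_\theta(\bar x,\cdot)=\sum_jw_j(\bar x)\Big(V_{S^pj}+\theta_j\,\phi_j(x_0)\,v\Big). \tag{12}
$$
It has the form (1). It is well specified for the $2M$ features $w_j(\bar x)$ and $w_j(\bar x)\phi_j(x_0)$, which do not depend on $\theta$.

**Lemma D.1.** *Every system (12) has invariant measure $\pi$. Suppose that the cycles of $S$ have length at most $L$, that $\theta$ is uniform, and that the trajectory starts from $\pi$. Then every estimator using $T$ transitions has expected error at least*
$$
\|m\|^2\Big[c_0\Big(1-\frac{L(1+T\kappa)}M\Big)-\kappa\Big].
$$

*Proof.* Generate each transition by drawing a label $J_t$ from $w(\bar X_t)$, and then drawing $X_{t+p}$ from the corresponding component of (12).

Suppose $\bar X_t\sim\pi$. Then $J_t$ is uniform, and given $J_t=j$ the window has the product law $\pi_j$. Integrating out its oldest coordinate removes the term containing $\theta_j$, because $\phi_j$ is centered under $V_j$. Hence, given $J_t=j$, the next window has law $\pi_{Sj}$. This proves that $\pi$ is invariant.

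It also shows that $(SJ_t,\bar X_{t+1})$ has the same law as $(J_t,\bar X_t)$. Since $J_{t+1}$ is a fresh draw from $w(\bar X_{t+1})$,
$$
\mathbb P(J_{t+1}\ne SJ_t)=\kappa. \tag{13}
$$
The label can move to another cycle only when $J_{t+1}\neq SJ_t$. The expected number of distinct labels among $J_0,\dots,J_{T-1}$ is therefore at most $L(1+T\kappa)$.

Reveal this label sequence, and the signs of the labels in it, to the estimator. The likelihood does not involve the other signs, so they remain independent and uniform. The expected error is at least the expected conditional variance of the target, which equals
$$
\|m\|^2\ \mathbb E\sum_{j\text{ unseen}}\int w_j(\bar x)^2\phi_j(x_0)^2\,\pi(d\bar x).
$$
Each integral is at least
$$
\int w_j\phi_j^2\,d\pi-\int w_j(1-w_j)\,d\pi\ \ge\ \frac{c_0}M-\int w_j(1-w_j)\,d\pi .
$$
Summing over the unseen labels proves the lemma. ∎

### D.2 Proof of Theorem 3.1(ii)

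We may take $\delta$ as small as we wish. In each case below, $\gamma$ is fixed independently of $p$, and the expected error is at least $\varepsilon=c_0\|m\|^2/8$ for large $p$. Feature maps are padded with zeros to reach dimension $D_p$. A lower bound on the average over $\theta$ gives the same bound for some $\theta$.

**The case $\Lambda(R)=\chi$.** Take two labels, with symbols $u_0$ and $u_1$, and let $S$ be the identity. This uses four features. With $s$ attaining $\chi$,
$$
\kappa=2\int w_0w_1\,d\pi\le\int\min\{d\pi_0,d\pi_1\}\le\Big(\int(d\nu^\gamma_{u_0})^s(d\nu^\gamma_{u_1})^{1-s}\Big)^p .
$$
By dominated convergence, the last integral tends to $e^{-\chi}$ as $\gamma\to0$. For small $\gamma$ we thus have $\kappa\le e^{-p(\chi-\delta/2)}$. If $T\le e^{p(\chi-\delta)}$, then $T\kappa\to0$. Lemma D.1 with $M=2$ and $L=1$ gives the claim.

**The case $\Lambda(R)=R$.** Partition the windows into $M$ cells of equal probability under $\bar\nu^{\otimes p}$, using only the coordinates $x_1,\dots,x_{p-1}$. In Example 2.2, take $M=D_p-1$. In Example 2.1, take the largest power of $N$ not exceeding $\min\{D_p-1,N^{p-1}\}$. In both cases $p^{-1}\log M\to R$.

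Let $j(\bar x)$ be the cell of $\bar x$, and consider
$$
P_\theta(\bar x,\cdot)=\bar\nu+\theta_{j(\bar x)}\,\phi_{\bar\nu}(x_0)\,v .
$$
These systems are well specified for $M+1$ common features. Integrating out $x_0$ shows that $\bar\nu^{\otimes p}$ is invariant. At most $T$ cells occur as inputs. The conditional variance argument of Lemma D.1 gives an expected error of at least $c_0\|m\|^2(1-T/M)$, which proves the claim.

**The remaining case.** We are now in Example 2.1, with $\Lambda(R)=R+E_r(R)$ and $E_r(R)>0$. Also $R>0$, since $\Lambda(0)=\chi$.

Choose a prime $L$ with $p<L\le2p$, and let $M=L\lfloor D_p/(2L)\rfloor$. Let $S$ consist of $M/L$ cycles of length $L$, and draw the symbols $u(j)$ independently from $U$. The word attached to label $j$ is
$$
\mathbf u_j=\big(u(S^ij)\big)_{0\le i<p}.
$$

For $j\ne j'$, the difference $\mathbf u_j-\mathbf u_{j'}$ is uniform on $\mathbb Z_N^p$. This is clear if the two labels lie in different cycles. If $j'=S^kj$, the coordinates are differences along the edges $\{i,i+k\}$ of $\mathbb Z_L$, for $0\le i<p$. Since $L$ is prime, these are $p<L$ edges of a single cycle of length $L$. They form a forest, and differences of independent uniform symbols along a forest are independent and uniform.

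Under $\pi_j$, the window is $\bar x=\mathbf u_j+Z$, where $Z$ has independent coordinates with law $\nu^\gamma=(1-\gamma)\nu+\gamma U$. Decode by choosing the label $j'$ that minimizes the empirical entropy of $\bar x-\mathbf u_{j'}$.

The noise $Z$ has type $\omega$ with probability at most $e^{-p\mathrm{KL}(\omega\|\nu^\gamma)}$. Given $Z$, each competing string $\bar x-\mathbf u_{j'}$ is uniform. Its empirical entropy is no larger than that of $Z$ with probability at most $(p+1)^Ne^{-p\mathrm{KL}(\omega\|U)}$. A union bound over competitors and types shows that the decoding error, averaged over labels and codebooks, is at most
$$
(p+1)^{2N}\max_\omega\ e^{-p\mathrm{KL}(\omega\|\nu^\gamma)}\min\big\{1,\ Me^{-p\mathrm{KL}(\omega\|U)}\big\}. \tag{14}
$$
Fix a codebook whose average error satisfies this bound. Since $1-\sum_jw_j^2\le2(1-\max_jw_j)$, the quantity $\kappa$ is at most twice the error of the optimal decoder, and hence at most twice (14).

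As $\gamma\to0$, $\mathrm{KL}(\omega\|\nu^\gamma)\to\mathrm{KL}(\omega\|\nu)$ uniformly in $\omega$. Also $p^{-1}\log M\to R$. For small $\gamma$ and large $p$, we obtain
$$
\kappa\le e^{-p(E_r(R)-\delta/2)} .
$$
If $T\le e^{p(R+E_r(R)-\delta)}$, then both $\kappa$ and $L(1+T\kappa)/M$ tend to zero. Lemma D.1 completes the proof. ∎

### D.3 Optimality of the exponent in Remark 3.2

Take any system from the first case of Appendix D.2, started at stationarity, and let $d(t)=\sup_x\|Q^t(x,\cdot)-\pi\|_{\rm TV}$. Given $J_0$ and $\bar X_1$, the law of $J_{t+1}$ is within $d(t)$ of the uniform law on the two labels. Together with (13), this gives
$$
\tfrac12-d(t)\le\mathbb P(J_{t+1}\ne J_0)\le(t+1)\kappa .
$$
If $d(t)\le C\rho^t$ for all $t$, then
$$
\frac C{1-\rho}\ge\sum_{t\ge0}d(t)\ge\frac14\Big\lfloor\frac1{4\kappa}\Big\rfloor .
$$
Since $\kappa\le e^{-p(\chi-\delta/2)}$ and $\delta$ is arbitrary, the worst-case exponent of $C/(1-\rho)$ is $\chi$. ∎
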